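\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\eps{\varepsilon}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\poly{\mathrm{poly}}
\newcommand\Bag{\mathrm{Bag}}
\newcommand\Dum{\mathrm{Dum}}
\newcommand\calF{\mathcal{F}}
\newcommand\calJ{\mathcal{J}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Efficient Approximation Scheme for Maximum-Profit\\
Periodic Scheduling with Harmonic Periods\\ on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Periodic Scheduling, Harmonic Periods, Height-Divisible 2D Packing, Approximation Scheme.

\begin{abstract}
We study independent, non-preemptive, strictly periodic jobs with harmonic periods on identical machines, where each job stays on one machine. Experiments of Grus, Hanen and Hanz\'alek suggest that hard, fully utilized instances become easy when a little utilization is given up. We prove that this holds for every feasible instance if the algorithm may choose the jobs to reject. More generally, for arbitrary job profits, we schedule a set of jobs with at least $1-\eps$ times the optimal profit in deterministic time $f(\eps)$ times a fixed polynomial in the input length. The numbers of periods and of machines are part of the input, and neither extra speed nor extra machines are used. Unless $\mathrm{P}=\mathrm{NP}$, the function $f$ cannot be polynomial in $1/\eps$, even on one machine. As a consequence, machine minimization has an asymptotic approximation scheme for any number of harmonic periods when no processing time exceeds the least period. We also show that height-divisible 2D packing into identical bins can be approximated with an additive error of order the squared logarithm of the optimum.
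\end{abstract}

\section{\uppercase{Introduction and related work}}
\label{sec:introduction}

Time-triggered systems in cars and aircraft run their messages and computations according to a table prepared offline. Constructing the table is a Periodic Scheduling Problem ($PSP$). When the resources are nearly saturated, a complete table may not exist or may be too hard to find. The designer must then decide which jobs to leave out, and wants to lose as little as possible.

In this paper, we study this selection problem for non-preemptive, strictly periodic jobs whose periods are harmonic, meaning that each period divides the next. Each job has a profit, and we look for a most profitable set of jobs that can be scheduled on $m$ identical machines. Deciding whether all jobs fit is strongly NP-complete on one machine \citep{cai}. It is polynomial when the periods and processing times together form a harmonic set \citep{korst}.

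Our starting point is the utilization experiment of \citet{grus}. The authors generated feasible single-machine instances with 100\,\% utilization and removed jobs until a schedule was found. On their difficult sets, no heuristic solved a complete instance, yet all but one kept more than 99\,\% of the utilization on average. This raises the question of whether 99\,\% can always be reached in polynomial time. Low utilization alone is no guarantee of feasibility. For example, two jobs with processing times $1$ and $10$ and periods $10$ and $1000$ use 11\,\% of a machine and cannot share it.

The known approximation results concern other objectives. For machine minimization with harmonic periods, \citet{eisenbrand} gave a 2-approximation based on bin trees. They proved that a smaller ratio is NP-hard to achieve, even asymptotically, and gave asymptotic approximation schemes for a constant number of periods. \citet{lukasiewycz} reduced FlexRay scheduling to a special 2D bin packing problem. The correspondence was extended to all harmonic periods by \citet{hanen2020}, who also considered minimizing the width of the packing, and by \citet{grus}, who named it height-divisible 2D ($HD2D$) packing. Recently, \citet{hanen2026} minimized the width exactly for harmonic processing times. They also reduced parallel machines to one machine when all machines use windows of the same length. We make no such assumption, and the choice of a window length for each machine is a main difficulty of our problem.

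With a single period, our problem is the multiple knapsack problem with equal capacities. Approximation schemes for it are due to \citet{kellerer} and \citet{chekuri}, and an efficient one, with running time $f(\eps)$ times a fixed polynomial, is due to \citet{jansen}. We borrow from this literature the idea of using a few extra bins and then discarding the least profitable ones. We also use the bin packing algorithm of \citet{karmarkar}, the rounding techniques of \citet{shmoys} and \citet{barany}, and the shifting technique of \citet{hochbaum}. We know of no earlier approximation scheme for the selection problem with an arbitrary harmonic set of periods, even on one machine.

The contributions of this paper are as follows:
\begin{itemize}
\item We round fractional $HD2D$ packings with an additive error that does not depend on the number of periods. See Section~\ref{sec:packing}.
\item We give an efficient approximation scheme for the selection problem, with arbitrary profits, any number of harmonic periods and any number of identical machines. This is our main result. See Theorem~\ref{thm:main} and Sections~\ref{sec:few} and~\ref{sec:many}.
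\item We derive a worst-case guarantee for utilization. We also schedule all jobs on at most $(1+\eps)m^*+2\tau$ machines, where $m^*$ is the minimum number of machines and $\tau$ is a parameter that equals $1$ when no processing time exceeds the least period. See Section~\ref{sec:consequences}.
\end{itemize}

\section{\uppercase{Problem definition}}
\label{sec:definition}

We are given jobs $1,\dots,n$ and $m\le n$ identical machines. The periods are integers $T_0<\dots<T_{r-1}$, each dividing the next. Job $j$ has a period $T_{\alpha_j}$, a positive integer processing time $p_j\le T_{\alpha_j}$ and a rational profit $\pi_j\ge0$. Its utilization is $\eta_j=p_j/T_{\alpha_j}$. For a set $X$ of jobs, $p(X)$, $\pi(X)$ and $\eta(X)$ denote the corresponding sums.

A solution selects some jobs and gives each of them one machine and a start time. The job then runs without interruption for $p_j$ time units, exactly once every $T_{\alpha_j}$ time units. Occurrences on the same machine must not overlap. We denote by $\OPT$ the largest profit of a solution. Numbers are encoded in binary, and $\poly$ stands for a polynomial in the input length whose degree is an absolute constant.

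\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, a deterministic algorithm finds a solution of profit at least $(1-\eps)\OPT$ in time $f(\eps)\cdot\poly$, where $f$ depends only on $\eps$.
\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, $f$ cannot be polynomial in $1/\eps$, even for $m=1$. Indeed, with unit profits and $\eps<1/n$, the algorithm decides whether all jobs fit.

We work with canonical $HD2D$ packings, written as trees. A \textbf{bin} of \textbf{base} $a$ and \textbf{width} $w$ has levels $k=a,\dots,r-1$. The \textbf{sub-bins} of level $k$ are the residues modulo $T_k/T_a$. The parent of sub-bin $v$ of level $k+1$ is $v\bmod (T_k/T_a)$. A \textbf{row} is a path from the root to a leaf. A \textbf{packing} puts each of its jobs $j$ in a sub-bin of level $\alpha_j$ so that the total processing time on every row, called its load, is at most $w$. A \textbf{machine of base $a$} is a bin of base $a$ and width $T_a$. The following equivalence is known \citep{eisenbrand,grus}.

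\begin{lemma}\label{lem:equivalence}
A set of jobs can be scheduled on one machine if and only if it can be packed in a machine of some base.
\end{lemma}
\begin{proof}
Given a schedule, let $T_a$ be its least period, and put the origin at the start of a job with that period. Every occurrence then lies within a window $[tT_a,(t+1)T_a)$. The indices $t$ of the windows used by job $j$ form a residue class modulo $T_{\alpha_j}/T_a$, which we take as its sub-bin. The jobs of a row share a window, so its load is at most $T_a$.

Conversely, start a job of sub-bin $v$ at time $vT_a+u$, where $u$ is the total processing time of the jobs in proper ancestors of $v$ and of the lower-numbered jobs in $v$. Two jobs share a window only if they lie on a common row, and then they occupy disjoint parts of it.
\end{proof}

The \textbf{range} of job $j$ is the interval of indices
\[
I_j=\{k:\ p_j\le T_k\le T_{\alpha_j}\}.
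\]
The base of a machine belongs to the range of each of its jobs.

\section{\uppercase{Fractional and integral packings}}
\label{sec:packing}

In this section, we first collect three standard tools. We then show that a fractional packing, in which the rows are chosen independently of each other, can be turned into a packing with few additional bins.

\subsection{Greedy Packing and Linear Programming}

The first lemma uses the rate-monotonic order, as does the first fit algorithm of \citet{eisenbrand}.

\begin{lemma}\label{lem:greedy}
The following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Given levels $k_1,\dots,k_s\ge a$ with $\sum_i T_a/T_{k_i}\le M$, choose sub-bins of these levels in $M$ bins of base $a$, no two of them on a common row.
\item[(b)] Add new jobs to $M$ partly packed machines of base $a$, provided that each new job has $p_j\le\gamma T_a$, that its period is at least $T_a$ and at least every period already packed, and that old and new jobs have total utilization at most $(1-\gamma)M$.
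\item[(c)] Given a set $D$ of indices that meets the range of every job of $X$, pack $X$ on at most $2\eta(X)+2|D|$ machines.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take the levels in non-decreasing order. The rows used so far make up whole sub-bins of the current level, and some row is unused. Hence a free sub-bin exists.

(b) Insert the jobs by non-decreasing period. When $j$ is inserted, all rows through a given sub-bin of level $\alpha_j$ have the same load. The average row load is at most $(1-\gamma)T_a$, so $j$ fits on a least loaded row.

(c) Assign each job to an index $a\in D\cap I_j$. Among the jobs assigned to $a$, let $X'$ contain those with $p_j>T_a/2$ and $X''$ the others. By (a), $X'$ fits on $\lceil2\eta(X')\rceil$ machines of base $a$. By (b) with $\gamma=1/2$, $X''$ fits on $\lceil2\eta(X'')\rceil$ such machines.

In all cases, it suffices to store the occupied sub-bins and their ancestors.
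\end{proof}

The second lemma is the rounding of \citet{shmoys}. Jobs are assigned to \textbf{receivers}, and each receiver measures the size of a job either by $p_j$ or by $\eta_j$.

\begin{lemma}\label{lem:assign}
Let $y_{jh}\ge0$ be the fraction of job $j$ given to receiver $h$, with $\sum_hy_{jh}\le1$. In polynomial time, we can find disjoint sets $X_h\subseteq\{j:y_{jh}>0\}$ of total profit at least $\sum_{j,h}\pi_jy_{jh}$ such that, for every $h$:
\begin{enumerate}
\item[(i)] for every $\theta$, the number of jobs of size at least $\theta$ in $X_h$ is at most the sum of $y_{jh}$ over all jobs of size at least $\theta$, rounded up;
\item[(ii)] after a largest job is removed, $X_h$ has total size at most $\sum_jy_{jh}\,\mathrm{size}(j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Join a source to each job $j$ by an arc of capacity $1$ and profit $\pi_j$. Join $j$ to a node $(h,j)$ whenever $y_{jh}>0$. Link the nodes of $h$ into a path, by non-increasing size, that ends in the sink. The fractions define a flow. Give each path arc a capacity equal to its flow rounded up. An integral flow of maximum profit yields sets with property (i). Since $\max(0,\lceil x\rceil-1)\le x$ for $x\ge0$, integrating (i) over $\theta>0$ gives (ii).
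\end{proof}

The third lemma is column generation with approximate pricing \citep{karmarkar,fleischer}. Consider a list of families $\calF$ of job sets, each closed under taking subsets, and coefficients $g_{\calF j}>0$. For every $C\in\calF$, there is a variable $x_{\calF C}\ge0$. Put
\[
y_j=\sum_{\calF}\ \sum_{C\in\calF:\,j\in C}g_{\calF j}\,x_{\calF C},\qquad t_\calF=\sum_{C\in\calF}x_{\calF C}.
\]
For an explicit non-negative matrix $A$ and vector $\beta$, consider the program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_j\pi_jy_j:\ y_j\le1\ \ \forall j,\quad At\le\beta\Big\}.
\end{equation}

\begin{lemma}\label{lem:lp}
Suppose that an oracle finds, for any family and any non-negative job weights, a member with at least $1-\gamma$ times the maximum weight. Then we can find a solution of \eqref{eq:lp} with at least $1-2\gamma$ times the optimal value. Its support, the number of oracle calls and the remaining time are polynomial in $\log(1/\gamma)$ and the size of $(\pi,g,A,\beta)$.
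\end{lemma}
\begin{proof}
The dual minimizes $\sum_j\lambda_j+\beta^{\top}\nu$ over $\lambda,\nu\ge0$ subject to
\[
(A^{\top}\nu)_\calF\ge\sum_{j\in C}g_{\calF j}(\pi_j-\lambda_j)\qquad\forall\calF,\ \forall C\in\calF.
\]
To separate, call the oracle with weights $g_{\calF j}\max(0,\pi_j-\lambda_j)$ and drop the jobs of weight zero from its answer. If no violated constraint is found, then $(\lambda,\nu/(1-\gamma))$ is dual feasible.

Run the ellipsoid method with the dual objective bounded by $V$. If it accepts a point, the optimum is at most $V/(1-\gamma)$. Otherwise, it lists polynomially many constraints that exclude all points, and the primal restricted to their columns has value at least $V$. Binary search on $V$ completes the proof.
\end{proof}

For a family of the form $\{C:p(C)\le w\}$, the oracle is the fully polynomial knapsack scheme of \citet{ibarra}.

\subsection{Rounding with Dummy Rectangles}

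We now slice the jobs into rows, as in fractional strip packing \citep{kenyon}.

\begin{definition}
A fractional packing of base $a$, width $w$ and cost $\mu$ gives weights $z_R\ge0$, of total at most $\mu$, to sets $R\subseteq\{j:\alpha_j\ge a\}$ with $p(R)\le w$. It covers the fraction $y_j=(T_{\alpha_j}/T_a)\sum_{R\ni j}z_R$ of job $j$.
\end{definition}

A packed bin gives a fractional packing of cost $1$ that covers each of its jobs once: give each row the weight $T_a/T_{r-1}$. The content of a row is determined by its deepest occupied sub-bin, so at most $n+1$ sets $R$ occur.

\begin{theorem}\label{thm:round}
There is an absolute constant $c_0$ for which the following holds with $G(\mu)=c_0\log_2^2(\mu+2)$. Let a fractional packing of base $a$, width $w$ and cost $\mu$ be given. Let $X$ be a set of jobs such that, for all $k$ and $\theta$,
\begin{equation}\label{eq:dominance}
\big|\{j\in X:\alpha_j=k,\ p_j\ge\theta\}\big|\le\Big\lceil\sum_{j:\ \alpha_j=k,\ p_j\ge\theta}y_j\Big\rceil .
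\end{equation}
Then $X$ can be packed in polynomial time in at most $\mu+G(\mu)$ bins of base $a$ and width $w$.
\end{theorem}

The heuristic of \citet{grus} reserves room for the next level with dummy rectangles and calls one-dimensional bins \emph{bags}. We use the same device, but take the sizes of dummies and bags from the fractional packing.

We need the following result of \citet{karmarkar}. For a one-dimensional bin packing instance, a pattern is any multiset of item sizes that fits in a bin. Let $\Lambda$ be the least total weight of patterns that covers the multiplicity of every size. Then a packing in $\Lambda+O(\log^2(\Lambda+2))$ bins can be found in deterministic polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By \eqref{eq:dominance}, every job of $X$ has $\alpha_j\ge a$ and $p_j\le w$. If $\mu\ge n$, each job gets its own bin, so assume $\mu<n$. Put $B_k=T_k/T_a\ge2^{k-a}$. By Lemma~\ref{lem:greedy}(a), the jobs of $X$ with $B_{\alpha_j}>n$ fit in one separate bin. We delete all jobs of these levels from $X$ and from the sets $R$. Let $d$ be the last remaining level.

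For $a\le k\le d+1$ and $\theta>0$, define
\[
s_k(R)=p(\{j\in R:\alpha_j\ge k\}),\qquad Z_k(\theta)=\sum_{R:\,s_k(R)\ge\theta}z_R .
\]
For $k\le d$, let $\Bag_k$ and $\Dum_k$ be the multisets of positive sizes that have, for each $\theta>0$, exactly
\[
\lceil B_kZ_k(\theta)\rceil\qquad\text{and}\qquad\lceil B_kZ_{k+1}(\theta)\rceil
\]
elements of size at least $\theta$, respectively. Each multiset has at most $n^2$ elements, all sizes are at most $w$, and $\Dum_d$ is empty.

\emph{One level.} We claim that the level-$k$ jobs of $X$ and the dummies of $\Dum_k$ fit in the bags of $\Bag_k$ and in $E_k=O(\log^2(\mu B_k+2))$ additional bags of size $w$.

Form a one-dimensional instance of capacity $3w$. Its items are these jobs, these dummies, and a filler of size $3w-s$ for each bag of size $s$. For each $R$ with $s_k(R)>0$, form a list of slots with weight $B_kz_R$. It has a slot of size $p_j$ for each level-$k$ job of $R$, one of size $s_{k+1}(R)$, and one of size $3w-s_k(R)$. The sizes in each list sum to $3w$. If $t\le\mu B_k$ is the total weight of the lists, there are $\lceil t\rceil$ fillers.

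For each of the three kinds of items and each $\theta>0$, the number of items of size at least $\theta$ exceeds the weight of the corresponding slots of size at least $\theta$ by at most $1$. For jobs this is \eqref{eq:dominance}, and for dummies it is their definition. For fillers, we may assume $\theta<3w$. Their number is then $\lceil t\rceil-\lceil t'\rceil\le t-t'+1$, where $t'$ is the weight of the lists with $s_k(R)>3w-\theta$.

Add a list of weight $3$ with a single slot of size $3w$. Now the items can be matched fractionally to slots that are at least as large. Filling each slot independently in the proportions of this matching turns the lists into patterns that cover all items. Thus $\Lambda\le t+3$.

Apply the algorithm of Karmarkar and Karp. Fillers have size at least $2w$, so they occupy $\lceil t\rceil$ different bins. The items packed with a filler fit in its bag. Only $O(\log^2(t+2))$ bins have no filler, and next fit splits each of them into at most five bags of size $w$. This proves the claim.

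\emph{All levels.} Put the bags of $\Bag_a$ at the roots of at most $\lceil\mu\rceil$ bins, one per bin. By Lemma~\ref{lem:greedy}(a), the additional bags can be put in sub-bins of their levels, no two on a common row, in
\[
\Big\lceil\sum_kE_k/B_k\Big\rceil=O(\log^2(\mu+2))
\]
further bins. The bound holds because $B_k\ge2^{k-a}$.

Now proceed from level $a$ to level $d-1$. A dummy of size $s$, whose bag lies in sub-bin $v$ of level $k$, reserves a space of size $s$ in each child of $v$. The number of reserved spaces of size at least $\theta$ is
\[
\frac{T_{k+1}}{T_k}\,\lceil B_kZ_{k+1}(\theta)\rceil\ \ge\ \lceil B_{k+1}Z_{k+1}(\theta)\rceil .
\]
So each bag of $\Bag_{k+1}$ can be given its own space of at least its size.

By induction from level $d$ back to level $a$, the jobs in a bag and in all bags nested in its dummies add at most the size of that bag to any row. Every row meets at most one root bag or additional bag, and all other bags are nested in these. Hence every load is at most $w$.
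\end{proof}

\section{\uppercase{Bounded number of machines}}
\label{sec:few}

In this section, the running time may depend arbitrarily on the number of machines. The result covers the single machine and will be the oracle for the general case.

\begin{theorem}\label{thm:few}
Given an integer $K\ge1$, $\eps\in(0,1)$ and an interval $[a,b]$ of indices, consider the packings on at most $K$ machines with bases in $[a,b]$. One with at least $1-\eps$ times the best profit can be found in time $f(K,\eps)\cdot\poly$.
\end{theorem}

In this section and the next, we may assume that $1/\eps$ is an integer of at least $100$, and it suffices to prove a ratio of $1-12\eps$. We fix an integer $N\ge1/\eps$ such that $G(\mu)\le\eps\mu$ for all $\mu\ge N$. Since $G$ is increasing,
\begin{equation}\label{eq:G}
G(\mu)\le\eps\mu+N\qquad\text{for all }\mu\ge0.
\end{equation}
To guess a value means to try all its possibilities and keep the best packing found.

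\subsection{Upper and Lower Levels}

Let $i\in\{1,\dots,1/\eps\}$. On a machine of base $a$, level $k$ is \textbf{upper} if $T_k/T_a<N^i$, \textbf{lower} if $T_k/T_a\ge N^{i+1}$, and \textbf{middle} otherwise. On $K$ machines, there are at most $Q=2KN^{1/\eps}$ upper sub-bins.

Suppose that a machine has lower levels, and let $u$ be a sub-bin of its last upper level. The descendants of $u$ on the first lower level are the roots of $M_u>N$ trees. We call them the \textbf{forest} of $u$. Each tree has the shape of a bin whose base is the first lower level.

\begin{lemma}\label{lem:gap}
From any solution, we can delete jobs carrying at most a fraction $3\eps$ of its profit so that, for some $i$, the middle levels are empty and the forest of every $u$ has at least $\eps M_u$ empty trees.
\end{lemma}
\begin{proof}
A packed job is on a middle level for at most one $i$. So for some $i$, emptying the middle levels costs at most a fraction $\eps$. In each forest, we then empty the $\lceil\eps M_u\rceil\le2\eps M_u$ least profitable trees.
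\end{proof}

\subsection{Prescribed Bases}

\begin{lemma}\label{lem:prescribed}
For at most $K$ machines with prescribed bases, a packing with at least $1-9\eps$ times the best profit can be found in time $f(K,\eps)\cdot\poly$.
\end{lemma}
\begin{proof}
In this proof, $\OPT$ refers to the prescribed bases. Discard the jobs that have zero profit or fit on none of the machines. If any remain, $\OPT$ lies between the largest profit and $n$ times that profit. So we can guess $P$ with $P\le\OPT\le2P$ among $O(1+\log n)$ values. Put $\delta=\eps/Q$. A job is \emph{large} if $\pi_j>\delta P$ and \emph{small} otherwise. We modify an optimal packing until its upper part has only $f(K,\eps)$ possible descriptions.

\emph{Large jobs.} A packing contains at most $2/\delta$ large jobs. Put two large jobs in the same class if they have the same period and the same value of $\lfloor\log_{1+\eps}(\pi_j/(\delta P))\rfloor$. In each class, replace the packed jobs, in order of length, by equally many shortest jobs of the class. This preserves feasibility and loses at most $\eps\OPT$. Then apply Lemma~\ref{lem:gap} and guess $i$.

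The upper levels involve at most $Q$ periods. Each period has a number of classes bounded in terms of $K$ and $\eps$, and only the $2/\delta$ shortest jobs of a class can be in use. We can therefore guess the large jobs in upper sub-bins, together with their positions. We call these jobs \emph{fixed}.

\emph{Small jobs.} Consider a level $k$ that is upper on some machine. Let $Y$ be the set of small level-$k$ jobs packed in upper sub-bins. Let $\ell_v$ be their total length in sub-bin $v$, and let $\ell=\sum_v\ell_v$. If $\ell=0$, give these sub-bins the budget $q_v=0$.

Otherwise, let $\varphi(x)$ be the optimal value of the fractional knapsack problem with capacity $x$ over all small level-$k$ jobs. Let $\psi(x)$ be the same value over $Y$. The greedy solution for capacity $\ell_v$, without its one fractional job, can be packed in $v$ on otherwise empty machines. So $\varphi(\ell_v)\le\OPT+\delta P\le3P$, and concavity gives $\varphi(\ell)\le3QP$. We guess the integer $t=\lfloor\varphi(\ell)/(\delta P)\rfloor\le3Q/\delta$ and compute the least $\ell'$ with $\varphi(\ell')=t\delta P$. Then $\ell'\le\ell$.

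The right derivative of $\varphi$ at $x$ is the largest $\rho$ such that the jobs with $\pi_j/p_j\ge\rho$ have total length greater than $x$, or $0$ if there is none. It cannot increase when jobs are removed. Hence
\[
\pi(Y)-\psi(\ell')=\psi(\ell)-\psi(\ell')\le\varphi(\ell)-\varphi(\ell')\le\delta P .
\]
Let $\rho_v$ be $\ell_v/\ell$ rounded down to a multiple of $\delta$. We guess these numbers and set the budgets $q_v=\rho_v\ell'\le\ell_v$. Replace $Y$ by the fractional selection attaining $\psi(\ell')$, and give $v$ the share $\rho_v$ of this selection. The budgets are respected, and the shares sum to at least $1-Q\delta=1-\eps$. Over all levels, the loss is at most $Q\delta P+\eps\OPT\le2\eps\OPT$.

\emph{The linear program.} Let $u$ be a sub-bin of the last upper level of a machine of base $a$. Let $w_u$ be $T_a$ minus the fixed jobs and the budgets on the path from the root to $u$. We reject the guess if some $w_u$ is negative. We maximize the fractional profit of the non-fixed jobs, each covered at most once, where:
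\begin{itemize}
\item an upper sub-bin $v$ takes fractions of small jobs of its level, of total length at most $q_v$;
\item the forest of $u$ takes a fractional packing of width $w_u$ and cost $(1-\eps)M_u$, whose base is the first lower level.
\end{itemize}
This program has the form \eqref{eq:lp}, with a family $\{\emptyset,\{j\}\}$ for each admissible pair $(j,v)$ and a knapsack family for each forest. For the correct guess, the modified packing gives a feasible solution. Together with the fixed jobs, its profit is at least $(1-6\eps)\OPT$. So Lemma~\ref{lem:lp} yields at least $(1-8\eps)\OPT$.

\emph{Rounding.} Apply Lemma~\ref{lem:assign} with sizes $p_j$. The receivers are the upper sub-bins and the pairs formed by a forest and a level. Remove a longest assigned job from each upper sub-bin. This restores the budgets and loses at most $Q\delta P\le\eps\OPT$. By Theorem~\ref{thm:round}, the jobs assigned to the forest of $u$ fit in at most $(1-\eps)M_u+G(M_u)\le M_u$ trees of width $w_u$.
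\end{proof}

\subsection{Choice of the Bases}

Trying all bases would cost a factor $r^K$. We avoid it by showing that machines with distant bases need not compete for jobs.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Apply Lemma~\ref{lem:gap} to a best packing, and put $\Gamma=nN^{1+1/\eps}$. A job on a machine of base $k$ is \emph{remote} if $T_{\alpha_j}\ge\Gamma T_k$. A remote job lies in a forest.

Sort the machines by base. Start a new \emph{cluster} whenever the periods of two consecutive bases differ by a factor of at least $\Gamma$. Let $a_c$ be the least base in cluster $c$. Let $\theta_c$ be the largest processing time of a remote job in the clusters before $c$, or $0$ if there is none. Thus $0=\theta_1\le\theta_2\le\cdots$. These values stay fixed below.

Consider a job $j$ in cluster $c$ with $p_j\le\theta_c$. There is a $c'<c$ with $\theta_{c'}<p_j\le\theta_{c'+1}$. Cluster $c'$ then has a remote job of length $\theta_{c'+1}$, say in the forest of $u$ on a machine of base $k$. We move $j$ to the empty trees of this forest. Since $T_{\alpha_j}\ge T_{a_c}\ge\Gamma T_k$, its level is a lower level there. A sub-bin of this level takes at most a fraction $N^{1/\eps}/\Gamma\le\eps/n$ of the rows of the forest. By Lemma~\ref{lem:greedy}(a), all jobs moved to this forest can be put in its empty trees with no two on a common row. They fit, because the load on the path to $u$ is at most $T_k-\theta_{c'+1}$.

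Define $\calJ(\theta,k)=\{j:p_j>\theta,\ \alpha_j\ge k\}$ and $\calJ_c=\calJ(\theta_c,a_c)$. After the last cluster, take the empty set. These sets form a decreasing chain. After the moves, cluster $c$ uses only jobs of $\calJ_c\setminus\calJ_{c+1}$. For the moved jobs, this follows from the choice of $c'$. A job that stays in cluster $c$ belongs to $\calJ_c$. If it has $\alpha_j\ge a_{c+1}$, it is remote, so $p_j\le\theta_{c+1}$.

The algorithm considers the $O(nr)$ sets $\calJ(\theta,k)$ with $\theta\in\{0,p_1,\dots,p_n\}$. For every pair $\calJ\supseteq\calJ'$ and every possible cluster of at most $K$ bases in $[a,b]$, it applies Lemma~\ref{lem:prescribed} to $\calJ\setminus\calJ'$. Consecutive bases in a cluster differ by less than $\log_2\Gamma$. So there are at most $Kr(1+\log_2\Gamma)^K$ clusters, which is at most $rn$ times a function of $K$ and $\eps$.

A dynamic program then finds the most profitable decreasing chain with at most $K$ machines in total. Its state is the current set and the number of machines used. The differences along a chain are disjoint, so the result is a valid packing. Its profit is at least $(1-9\eps)(1-3\eps)\ge1-12\eps$ times the best.
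\end{proof}

\section{\uppercase{Arbitrary number of machines}}
\label{sec:many}

In this section, we prove Theorem~\ref{thm:main}. Put
\[
L=1/\eps,\qquad K_i=N\eps^{-4i}\quad(0\le i\le L),\qquad K=K_L .
\]
If $m<K/\eps$, Theorem~\ref{thm:few} applies directly. We therefore assume $m\ge K/\eps$.

We solve a linear program whose columns are packings on up to $K$ machines, and we cut the indices of the bases into segments. A job whose range lies within one segment is handled by choosing one packing for that segment. A job with a long range could be used by several such choices. We instead round it fractionally, after moving it, where necessary, to machines on which it is very short. This uses at most $(1+7\eps)m$ machines, of which we keep the best $m$.

\subsection{Block Relaxation}

A \textbf{block} $C$ consists of an interval $[a_C,b_C]$ of indices and a packing of distinct jobs on at most $K$ machines with bases in that interval. Consider the program
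\begin{align}
\max\quad&\sum_C\pi(C)\,x_C\notag\\
\text{s.t.}\quad&\sum_{C\ni j}x_C\le1&&\forall j,\label{eq:jobs}\\
&\sum_Cx_C\le\lceil m/K\rceil,\label{eq:count}\\
&\sum_{C:\ a_C<k<b_C}x_C\le1&&\forall k,\label{eq:span}
\end{align}
with $x\ge0$. Its value is at least $\OPT$. Indeed, sort the machines of an optimal solution by base and cut the list into pieces of $K$, the last possibly shorter. Give each piece the smallest interval containing its bases. The interiors of these intervals are disjoint.

The program has the form \eqref{eq:lp}, with one family per interval and Theorem~\ref{thm:few} as the oracle. Lemma~\ref{lem:lp} gives a solution $x$ of value at least $(1-2\eps)\OPT$, together with the packings in its support.

\subsection{Segments and Groups}

Let $\mu_k$ be the number of machines of base $k$ in the blocks, each counted with its weight $x_C$. Let $e_k$ be the total weight of the blocks with $k\in\{a_C,b_C\}$. By \eqref{eq:count},
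\begin{equation}\label{eq:mass}
\sum_k\mu_k\le(1+\eps)m,\qquad\sum_k(\mu_k+Ke_k)\le3(1+\eps)m\le4m .
\end{equation}
Put $\Omega_k=\sum_{k'\le k}(\mu_{k'}+Ke_{k'})$ and $\Omega_{-1}=0$. Let $S_i$ be the set of indices $k$ for which $(\Omega_{k-1},\Omega_k]$ contains a multiple of $\eps K_i$. Then
\begin{equation}\label{eq:cuts}
S_0\supseteq S_1\supseteq\dots\supseteq S_L,\qquad|S_i|\le\frac{4m}{\eps K_i}.
\end{equation}
Moreover, since $K\ge K_i$, every interval $\sigma$ of indices disjoint from $S_i$ satisfies
\begin{equation}\label{eq:segment}
\sum_{k\in\sigma}\Big(\frac{\mu_k}{K_i}+e_k\Big)\le\eps .
\end{equation}

Consider a copy of job $j$ on a machine of base $k$ in some block. For $0\le i<L$, call it \emph{$i$-bad} if $k\in S_i\setminus S_{i+1}$, or if $I_j$ meets $S_i$ but not $S_{i+1}$. Each copy is $i$-bad for at most two values of $i$. Choose $i$ so that the $i$-bad copies carry at most a fraction $2\eps$ of the value, and delete them. Discard the machines with bases in $S_i\setminus S_{i+1}$, which are now empty. Write
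\[
\kappa=K_i,\qquad S=S_i,\qquad D=S_{i+1}.
\]
By \eqref{eq:cuts} and $m\ge K_{i+1}$,
\begin{equation}\label{eq:D}
\kappa(|D|+1)\le\frac{5m\kappa}{\eps K_{i+1}}=5\eps^3m .
\end{equation}

A \textbf{segment} is a maximal interval of indices disjoint from $S$. Every remaining machine has its base in a segment or in $D$. Every remaining job is either \textbf{local}, with its range inside one segment, or \textbf{global}, with its range meeting $D$. Machines with bases in $D$ hold only global jobs.

For each block $C$ and segment $\sigma$, split the machines of $C$ with bases in $\sigma$ into as few \textbf{groups} of at most $\kappa$ machines as possible. Give each group the weight $x_C/(1+\eps)$.

\begin{lemma}\label{lem:groups}
The groups of any segment have total weight at most $1$.
\end{lemma}
\begin{proof}
A block with a machine in $\sigma$ either has $a_C$ or $b_C$ in $\sigma$, or satisfies $a_C<k<b_C$ for all $k\in\sigma$. By \eqref{eq:span}, such blocks have total weight at most $1+\sum_{k\in\sigma}e_k$. A block with $s\ge1$ machines in $\sigma$ gives at most $1+s/\kappa$ groups. Before the division by $1+\eps$, the total weight is therefore at most $1+\sum_{k\in\sigma}(e_k+\mu_k/\kappa)$. Now apply \eqref{eq:segment}.
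\end{proof}

Adding an empty group makes the weights in each segment a probability distribution. The machines with bases in $D$ keep their weights $x_C$. The groups and these machines together cover each job at most once, by \eqref{eq:jobs}. Their fractional profit is at least
\begin{equation}\label{eq:profit}
\frac{(1-2\eps)^2}{1+\eps}\,\OPT\ge(1-5\eps)\OPT .
\end{equation}

\subsection{Choice of One Group per Segment}

The next lemma follows the linear dependence argument of \citet{barany}.

\begin{lemma}\label{lem:choice}
Let $A_1,\dots,A_q$ be finite sets of options, each set with a probability distribution. Every option has a profit and a vector in $[0,\kappa]^3$. In polynomial time, we can choose one option from each set so that the total profit is at least its expectation, and so that on every run of consecutive sets the sum of the chosen vectors is within $6\kappa$ of its expectation in each coordinate.
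\end{lemma}
\begin{proof}
Call a set undecided if at least two of its options have positive probability. For $t=1,\dots,q$, repeat the following while at least four of $A_1,\dots,A_t$ are undecided. Take two options of positive probability in each of four such sets. The four differences of their vectors are linearly dependent. So we can shift probability within the four pairs, in either of two opposite directions, without changing the expected sum of the vectors. Take a direction that does not decrease the expected profit, and continue until some probability becomes zero.

Each repetition removes an option. At the end, choose a most profitable remaining option in each set.

After step $t$, the expected sum over $A_1,\dots,A_t$ still has its original value, and at most three of these sets are undecided. Only those can change later. Hence the final error on every prefix is at most $3\kappa$ in each coordinate. A run is a difference of two prefixes.
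\end{proof}

A \textbf{zone} is a maximal interval of indices disjoint from $D$. Each segment lies in one zone. Consider a global job on a machine whose base is in a given zone. We call the job \textbf{rightward} in this zone if its range contains the element of $D$ just after the zone. Otherwise, its range contains the element of $D$ just before the zone, and we call it \textbf{leftward}.

Apply Lemma~\ref{lem:choice} to the segments in increasing order, with the groups as options. The profit of a group is that of its local jobs. Its vector consists of its number of machines, the utilization of its rightward jobs, and the utilization of its leftward jobs.

We keep the machines of the chosen groups with only their local jobs, and call them the \textbf{chosen machines}. No job occurs twice on them, since a local job belongs to one segment and the jobs within a group are distinct. Their profit is at least the part of the fractional profit due to local jobs. Their number $m'$ satisfies
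\begin{equation}\label{eq:chosen}
m'\le\sum_{k\notin S}\mu_k+6\kappa .
\end{equation}

\subsection{Relocation of Global Jobs}

We say that job $j$ \textbf{suits} a segment $\sigma$ if $p_j\le\eps T_k$ and $k\le\alpha_j$ for all $k\in\sigma$. Such a job is short on every machine of $\sigma$, and its period is at least that of every local job there.

\begin{lemma}\label{lem:relocate}
The fractions of global jobs covered by the weighted groups can be redistributed, in polynomial time, among the chosen machines and one overflow receiver so that:
\begin{enumerate}
\item[(i)] a chosen machine whose local jobs have utilization $U$ receives only jobs that suit its segment, with fractional utilization at most $\max(0,1-U-2\eps)$;
\item[(ii)] the overflow receives fractional utilization $V\le2(L+6)\kappa(|D|+1)+2\eps m'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a zone with segments $\sigma_1<\dots<\sigma_q$. Periods at least double from one index to the next, and $2^{-L}\le\eps$.

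A rightward job in a group of $\sigma_t$ has $p_j\le T_k$ for some $k\in\sigma_t$, and $\alpha_j$ lies beyond the zone. So it suits $\sigma_{t'}$ whenever $t+L\le t'\le q$. Let the demand $d_t\le\kappa$ be the expected utilization of rightward jobs in $\sigma_t$. Let the supply $c_t$ be their utilization in the chosen group, from which they have been removed. Lemma~\ref{lem:choice} gives, for every $s$,
\[
\sum_{t\ge s}d_t\ \le\ L\kappa+\sum_{t\ge s+L}d_t\ \le\ (L+6)\kappa+\sum_{t\ge s+L}c_t .
\]
These are Hall's conditions for sending each demand $d_t$ to the supplies $c_{t'}$ with $t'\ge t+L$ and to an overflow of capacity $(L+6)\kappa$.

A leftward job in a group of $\sigma_t$ has $p_j\le T_k$ for the index $k$ just before the zone, and $\alpha_j\ge\min\sigma_t$. So it suits $\sigma_{t'}$ whenever $L\le t'<t$. With $d_t$ and $c_t$ now defined for leftward jobs, we have, for every $s$,
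\[
\sum_{t\le s}d_t\ \le\ L\kappa+\sum_{L\le t<s}d_t\ \le\ (L+6)\kappa+\sum_{L\le t<s}c_t .
\]
These are again Hall's conditions, with another overflow of capacity $(L+6)\kappa$.

Solve both transportation problems in each of the at most $|D|+1$ zones, and move the job fractions proportionally. Within a chosen group, give each machine at most the utilization removed from it, which is at most $1-U$. Finally, send a further $2\eps$ of utilization from each chosen machine to the overflow, or all it has received if that is less.
\end{proof}

We can now complete the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $k\in D$, the weighted machines of base $k$ give a fractional packing of base $k$, width $T_k$ and cost $\mu_k$. Apply Lemma~\ref{lem:assign} to the global jobs with the following receivers:
\begin{itemize}
\item each pair formed by an index $k\in D$ and a level, with sizes $p_j$ and the fractions covered by that fractional packing;
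\item each chosen machine and the overflow, with sizes $\eta_j$ and the fractions of Lemma~\ref{lem:relocate}.
\end{itemize}
Fractions have only been moved, so each job is still covered at most once. By \eqref{eq:profit}, the assigned global jobs and the chosen local jobs have total profit at least $(1-5\eps)\OPT$. We pack all of them.

A job assigned to a chosen machine suits its segment, so $\eta_j\le\eps$. By Lemmas~\ref{lem:assign}(ii) and~\ref{lem:relocate}(i), a chosen machine that is assigned any job has total utilization at most $1-\eps$. Lemma~\ref{lem:greedy}(b) with $\gamma=\eps$ inserts these jobs.

The jobs assigned to $k\in D$ fit on at most $(1+\eps)\mu_k+N$ machines, by Theorem~\ref{thm:round} and \eqref{eq:G}. The overflow jobs have utilization at most $V+1$, and their ranges meet $D$. By Lemma~\ref{lem:greedy}(c), they fit on at most $2(V+1)+2|D|$ machines.

Using \eqref{eq:mass}, \eqref{eq:chosen}, Lemma~\ref{lem:relocate}(ii) and $2\le N\le\kappa$, the number of machines is at most
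\begin{align*}
&m'+\sum_{k\in D}\big((1+\eps)\mu_k+N\big)+2V+2(|D|+1)\\
&\qquad\le(1+4\eps)(1+\eps)m+(4L+33)\,\kappa(|D|+1)\\
&\qquad\le(1+6\eps)m+25\eps^2m\ \le\ (1+7\eps)m .
\end{align*}
The last line uses \eqref{eq:D} and $4L+33\le5/\eps$. If there are more than $m$ machines, keep the $m$ most profitable. The remaining profit is at least
\[
\frac{1-5\eps}{1+7\eps}\,\OPT\ge(1-12\eps)\OPT ,
\]
and Lemma~\ref{lem:equivalence} gives the start times.

The algorithm makes polynomially many calls to Theorem~\ref{thm:few}, with a value of $K$ that depends only on $\eps$. All other steps are deterministic and take time $f(\eps)\cdot\poly$.
\end{proof}

\section{\uppercase{Consequences}}
\label{sec:consequences}

\subsection{Utilization}

We first answer the question raised by the utilization experiment.

\begin{corollary}
Suppose that all $n$ jobs, of total utilization $U$, can be scheduled on $m$ machines. In time $f(\eps)\cdot\poly$, we can find a schedule on $m$ machines that rejects at most $\eps n$ jobs and has utilization at least $(1-\eps)U$.
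\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and profits $\pi_j=1/n+\eta_j/U$. Then $\OPT=2$, so the rejected jobs have profit at most $\eps$.
\end{proof}

Here the algorithm chooses the rejected jobs. The corollary makes no claim about the heuristics of \citet{grus} or their rule of removing the jobs of least utilization first.

\subsection{Number of Machines and Bins}

Let $m^*$ be the least number of machines on which all jobs can be scheduled. Let $\tau$ be the least size of a set of indices that meets every range. Such a set can be found greedily, since the ranges are intervals. We always have $\tau\le r$, and $\tau=1$ if no processing time exceeds $T_0$.

\begin{corollary}
All jobs can be scheduled on at most $(1+\eps)m^*+2\tau$ machines in time $f(\eps)\cdot\poly$.
\end{corollary}
\begin{proof}
For $m=1,\dots,n$, apply Theorem~\ref{thm:main} with $\pi_j=\eta_j$ and accuracy $\eps/2$, and pack the rejected jobs by Lemma~\ref{lem:greedy}(c). Keep the best result. For $m=m^*$, the rejected utilization is at most $\eps m^*/2$, so at most $\eps m^*+2\tau$ machines are added.
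\end{proof}

This extends the asymptotic schemes of \citet{eisenbrand} from a bounded number of periods to bounded $\tau$. The linear dependence on $\tau$ is necessary. There are $\tau$ jobs with pairwise disjoint ranges, so $\tau\le m^*$. A bound of $(1+\eps)m^*+c\tau$ with $c+\eps<1$ would thus give a ratio below $2$, which they proved NP-hard.

Finally, consider $HD2D$ bin packing, where all bins have the same prescribed base and width, and every job fits in a bin by itself. This is the packing problem of \citet{lukasiewycz}, extended to arbitrary harmonic heights.

\begin{corollary}
If the jobs can be packed in $M^*$ such bins, a packing in $M^*+O(\log^2(M^*+2))$ bins can be found in polynomial time, for any number of periods.
\end{corollary}
\begin{proof}
For $\mu=1,2,\dots$, maximize $\sum_jy_j$ over the fractional packings of cost $\mu$ with $y_j\le1$, using Lemma~\ref{lem:lp} with $\gamma=1/(4n)$. Stop when the value found is at least $n-1/2$, which happens for some $\mu\le M^*$. Then $\sum_j(1-y_j)\le1/2$, so the set of all jobs satisfies \eqref{eq:dominance}. Apply Theorem~\ref{thm:round}.
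\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved that selecting a most profitable set of independent, non-preemptive, strictly periodic jobs with harmonic periods has an efficient approximation scheme on any number of identical machines. The hardness of these problems therefore depends on the requirement that every job be scheduled. The number of machines cannot be approximated within a factor below two unless $\mathrm{P}=\mathrm{NP}$, but the optimal number can be matched in polynomial time after rejecting an arbitrarily small fixed share of the profit.

The function $f$ is very large, and we have not implemented the scheme. The construction of Theorem~\ref{thm:round} needs only a fractional packing and one-dimensional bin packing, so it may be useful for choosing dummy rectangles in heuristics. It remains open whether $f$ can be made singly exponential in $1/\eps$, and whether the scheme extends to release dates and deadlines.

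{\small
\begin{thebibliography}{99}

\bibitem[B\'ar\'any and Grinberg(1981)]{barany}
B\'ar\'any, I. and Grinberg, V.~S. (1981). On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41:1--9.

\bibitem[Cai and Kong(1996)]{cai}
Cai, Y. and Kong, M.~C. (1996). Nonpreemptive scheduling of periodic tasks in uni- and multiprocessor systems. \emph{Algorithmica}, 15(6):572--599.

\bibitem[Chekuri and Khanna(2005)]{chekuri}
Chekuri, C. and Khanna, S. (2005). A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 35(3):713--728.

\bibitem[Eisenbrand et~al.(2010)]{eisenbrand}
Eisenbrand, F., H\"ahnle, N., Niemeier, M., Skutella, M., Verschae, J., and Wiese, A. (2010). Scheduling periodic tasks in a hard real-time environment. In \emph{ICALP}, pages 299--311.

\bibitem[Fleischer et~al.(2011)]{fleischer}
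Fleischer, L., Goemans, M.~X., Mirrokni, V.~S., and Sviridenko, M. (2011). Tight approximation algorithms for maximum separable assignment problems. \emph{Mathematics of Operations Research}, 36(3):416--431.

\bibitem[Grus et~al.(2024)]{grus}
Grus, J., Hanen, C., and Hanz\'alek, Z. (2024). Packing-inspired algorithms for periodic scheduling problems with harmonic periods. In \emph{ICORES}, pages 101--112. arXiv:2410.14756.

\bibitem[Hanen et~al.(2026)]{hanen2026}
Hanen, C., Grus, J., Hanz\'alek, Z., and Lenstra, J.~K. (2026). Scheduling periodic tasks with harmonic periods and processing times on parallel resources. arXiv:2612.33530.

\bibitem[Hanen and Hanz\'alek(2020)]{hanen2020}
Hanen, C. and Hanz\'alek, Z. (2020). Periodic scheduling and packing problems. arXiv:2011.01898.

\bibitem[Hochbaum and Maass(1985)]{hochbaum}
Hochbaum, D.~S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32(1):130--136.

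\bibitem[Ibarra and Kim(1975)]{ibarra}
Ibarra, O.~H. and Kim, C.~E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4):463--468.

\bibitem[Jansen(2009)]{jansen}
Jansen, K. (2009). Parameterized approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 39(4):1392--1412.

\bibitem[Karmarkar and Karp(1982)]{karmarkar}
Karmarkar, N. and Karp, R.~M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, pages 312--320.

\bibitem[Kellerer(1999)]{kellerer}
Kellerer, H. (1999). A polynomial time approximation scheme for the multiple knapsack problem. In \emph{RANDOM-APPROX}, pages 51--62.

\bibitem[Kenyon and R\'emila(2000)]{kenyon}
Kenyon, C. and R\'emila, E. (2000). A near-optimal solution to a two-dimensional cutting stock problem. \emph{Mathematics of Operations Research}, 25(4):645--656.

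\bibitem[Korst et~al.(1996)]{korst}
Korst, J., Aarts, E., and Lenstra, J.~K. (1996). Scheduling periodic tasks. \emph{INFORMS Journal on Computing}, 8(4):428--435.

\bibitem[Lukasiewycz et~al.(2009)]{lukasiewycz}
Lukasiewycz, M., Gla\ss, M., Teich, J., and Milbredt, P. (2009). FlexRay schedule optimization of the static segment. In \emph{CODES+ISSS}, pages 363--372.

\bibitem[Shmoys and Tardos(1993)]{shmoys}
Shmoys, D.~B. and Tardos, \'E. (1993). An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474.

\end{thebibliography}}

\end{document}
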